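# Posterior Means Suffice in Bayesian Machine Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-preemptive single machine scheduling of $m\ge2$ independent job classes, with the objective of minimizing the expected total completion time. Each class has an unknown parameter, about which a Bayesian scheduler learns by processing jobs. The greedy policy ℓ-SEPT looks only at posterior mean processing times, and its worst-case loss grows with $m$. We ask whether every policy with so little information must suffer such a loss.

The answer is no. Over all priors and all processing time distributions with finite means, the best performance guarantee of a policy that sees only class sizes and posterior means is $2-\Theta(1/\sqrt m)$, with or without randomization. For deterministic policies, in the limit of large classes, it lies between $2-2/(\sqrt m+1)$ and $2-2/(\sqrt m+4)$. For two classes, a randomized policy achieves $4/3$. The upper bounds cover exponential processing times with gamma priors, whereas the lower bounds use other distributions.

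## 1 Introduction

When the distributions of independent processing times are known, their means are all that is needed to minimize the expected total completion time on one machine: Shortest Expected Processing Time (SEPT) is optimal [10]. This changes when the jobs of a class share an unknown parameter. A job then also provides information, and an optimal policy weighs the value of this information using the whole posterior distribution [2].

Marbán, Rutten, and Vredeveld [6] analyze *learning*-SEPT (ℓ-SEPT), which always starts a job of smallest posterior mean. For two exponential classes with gamma priors, they show that its performance guarantee is exactly 2, the same as without learning. For $m$ classes, they announce an upper bound of $m$ and a lower bound of $1+\sqrt{m-1}$. They attribute the worst results of ℓ-SEPT in their experiments to its use of first moments only. A mean, after all, does not say whether there is anything left to learn. This suggests a question that we have not found in the literature: *how good is the best policy that sees only first moments?*

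**Problem definition.** There are $m\ge2$ classes $J_1,\dots,J_m$, and $J_i$ contains $n_i\ge1$ jobs. The jobs are present at time zero and must be run on one machine without preemption. Class $J_i$ has a parameter $\Theta_i$ with an arbitrary prior, and the parameters are independent. Given the parameters, all processing times are independent and positive, and those of $J_i$ have a common distribution determined by $\Theta_i$. We assume that the prior mean $\mu_i$ of a processing time in $J_i$ is finite.

Policies are non-anticipatory and, without loss of generality, never idle. We write $\mathbf E[\Pi]$ for the expected total completion time of policy $\Pi$. An optimal policy $\Pi^*$ knows the priors and the distributional model and observes completed jobs, but does not know the $\Theta_i$. A policy has *performance guarantee* $\rho$ on a set of instances if $\mathbf E[\Pi]\le\rho\,\mathbf E[\Pi^*]$ on each of them.

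A *first-moment policy* is told the class sizes. Before each decision, it is shown the posterior mean processing time of the next job of every unfinished class. It may remember these numbers and its own decisions, and it may use random bits if it is randomized. It receives no other information about the instance. Both SEPT and ℓ-SEPT are first-moment policies.

**Related work.** Hamada and Glazebrook [2] obtain optimal index policies for exponential classes with gamma priors, with indices computed by dynamic programming. Merlis et al. [7] consider exponential classes without priors and bound the additive loss against a scheduler who knows the parameters. Scully, Harchol-Balter, and Scheller-Wolf [11] show that a monotone variant of shortest expected remaining processing time is within a constant factor of optimal in the preemptive M/G/1 queue.

Our techniques are closest to those of non-clairvoyant scheduling. For $m$ jobs of unknown length, Motwani, Phillips, and Torng [8] prove that round robin has the optimal deterministic ratio $2-2/(m+1)$, and they give a randomized lower bound of $2-4/(m+3)$. We adapt both of their lower bound arguments. Lassota et al. [5] serve chains of jobs at rates proportional to their remaining weights, and Jäger and Warode [3] prove that this rule is 2-competitive. Combining their theorem with Lemma 1 below already gives a first-moment policy with guarantee 2. Our main contribution is the correct dependence on $m$. The gap below 2 has order $1/\sqrt m$, rather than the $1/m$ of [8], because posterior means form martingales.

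**Our results.** Section 2 introduces a *harmonic* policy and a *break-even* policy, both given by explicit formulas. We prove their guarantees in Section 3, and lower bounds for all first-moment policies in Section 4. The best guarantee of a first-moment policy is bounded as follows.

| Policies and instances | Lower bound | Upper bound |
|---|---|---|
| Randomized, all class sizes | $2-\frac{2\sqrt2}{\sqrt m+\sqrt2}$ | $\min\left\{2-\frac2{m+1},\ 2-\frac2{\sqrt m+4}\right\}$ |
| Deterministic, all class sizes | $2-\frac2{\sqrt m+1}$ | $2-\frac1{3\sqrt m+12}$ |
| Deterministic, all $n_i\ge n_0$ | $2-\frac2{\sqrt m+1}$ | $2-\frac2{\sqrt m+4}+\frac{2(m-1)}{n_0+1}$ |

As $n_0\to\infty$, the best deterministic guarantee is therefore $2-2/\sqrt m+O(1/m)$. In the model of [6], our policies replace the guarantee $m$ by one below 2, and the two-class guarantee 2 by $4/3$. We do not claim the lower bounds for that special case.

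## 2 Preliminaries and Scheduling Policies

We first collect the properties of posterior means that we need. We then define the policies and bound the optimal value from below. The class index is omitted when only one class is under discussion, and integrals without limits are over $a\in(0,\infty)$.

### 2.1 Posterior Means

The jobs of a class are indistinguishable, so we number them in the order in which they are started. Let $X_{ik}$ be the processing time of job $k$ of $J_i$, and let
$$p_{ik}=\mathbf E[X_{ik}\mid X_{i1},\dots,X_{i,k-1}].$$
For exponential times and a gamma prior with shape $\alpha>1$ and rate $\omega$, this is $p_k=(\omega+\sum_{l<k}X_l)/(\alpha+k-2)$. In general, $p_k$ is the conditional expectation of $\mathbf E[X_1\mid\Theta]$ given the first $k-1$ observations. Hence $p_1,\dots,p_n$ is a positive martingale with mean $\mu$. The martingales of different classes are independent, and they do not depend on the policy.

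We use two standard facts. The first combines optional stopping with Doob's maximal inequality. The second is Hardy's lemma, which follows by writing $g$ as a mixture of indicators of intervals starting at 0.

**Fact 1.** *For every stopping time $\zeta$ and every $b>0$,*
$$b\,\mathbf{Pr}\big[\zeta\le n,\ \max_{l\ge\zeta}p_l\ge b\big]\le\mathbf E[p_\zeta;\ \zeta\le n]\le\mu .$$

**Fact 2.** *Let $f,g,h\ge0$, with $g$ non-increasing. If $\int_0^xh\le\int_0^xf$ for all $x$, then $\int hg\le\int fg$.*

### 2.2 First-Moment Scheduling Policies

The *harmonic policy* $\Pi^h$ chooses the next job at random among all unprocessed jobs, with probability inversely proportional to its current posterior mean. Thus, if job $k$ is next in $J_i$, this class is chosen with probability proportional to $(n_i-k+1)/p_{ik}$. The policy is a non-preemptive imitation of the rates in [3,5]. With known parameters, it amounts to sorting the jobs by independent exponential samples, as studied in [9].

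To define the break-even policy, consider one class. Put $A(k)=p_1+\dots+p_k$ and extend $A$ to $[0,n]$ by linear interpolation. For $0<x\le n$, let
$$I(x)=\max_{l\in\mathbb Z,\ 0\le l<x}\ \frac{A(x)-A(l)}{n-l}. \tag{1}$$
The *break-even policy* $\Pi^b$ gives job $k$ the index $I(k)$. Among the next jobs of the unfinished classes, it always starts one of smallest index.

The *randomized break-even policy* $\Pi^{rb}$ first draws an independent uniform $U_i\in(0,1]$ for each class, and uses the indices $I_i(k-1+U_i)$ instead. This is the device of random α-points, see [1]. In both versions, the index of job $k$ requires only $p_1,\dots,p_k$, so both are first-moment policies.

*Example 1.* If the posterior mean of a class stays at $p$, then $I(k)=pk/n$, whereas ℓ-SEPT uses the index $p$ throughout. Large classes are therefore tried early. Now suppose that $n=100$, that $p_1,\dots,p_{98}$ are negligible, and that $p_{99}=10$. Then $I(99)\approx5$. The maximum in (1) prevents the 98 completed jobs from justifying further work on the class.

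The following functions of a *level* $a\ge0$ are used throughout. Let
$$V(a)=\min_{l\in\{0,\dots,n\}}\{A(l)+a(n-l)\}.$$
This is the least cost of disposing of the class in hindsight, if each job left unprocessed costs $a$. Let $\tau(a)$ be the largest minimizer, and put
$$f(a)=n-\tau(a),\qquad\sigma(a)=A^{-1}(V(a))\in[\tau(a),n].$$
The function $V$ is concave, $V(0)=0$, and $f$ is its right derivative. Moreover, $f(a)=0$ if and only if $\sigma(a)=n$.

The inequality $A(x)\le A(l)+a(n-l)$ is automatic for $l\ge x$. Therefore
$$I(x)\le a\iff A(x)\le V(a)\iff x\le\sigma(a). \tag{2}$$
At level $a$, the policy thus works on a class until the work reaches the cost in hindsight, as in the break-even rule for rent-or-buy problems [4]. Inserting a maximizer of (1) into the definition of $V$ gives $V(I(x))\le A(x)$, so $V(I(x))=A(x)$ by (2). In particular, $I$ is strictly increasing. Both break-even policies therefore process all jobs in non-decreasing order of index.

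Finally, put $y(a)=(\sigma(a)-\tau(a))/f(a)$ if $f(a)>0$, and $y(a)=1$ otherwise. Then $0\le y\le1$ and
$$n-\sigma(a)=f(a)\,(1-y(a)). \tag{3}$$

### 2.3 Bounds on Scheduling Policies

Given a schedule and two classes $J_i,J_j$, consider all pairs consisting of one job from each class. Charge each pair the value $p$ of whichever job is processed first, and let $\Delta_{ij}$ be the total charge. Define
$$D_i=\frac{n_i(n_i+1)}2\mu_i,\qquad D=\sum_iD_i,\qquad L=\sum_{i<j}\mathbf E\int f_if_j .$$

**Lemma 1.** *Every policy satisfies $\mathbf E[\Pi]=D+\sum_{i<j}\mathbf E[\Delta_{ij}]$.*

*Proof.* In the total completion time, $X_{ik}$ is counted once for its own job and once for each later job. The number of later jobs in each class is fixed when job $k$ of $J_i$ starts. It is thus a function of $X_{i1},\dots,X_{i,k-1}$, the processing times of the other classes, and the random bits. Given all of these, $X_{ik}$ has mean $p_{ik}$. So replacing $X_{ik}$ by $p_{ik}$ does not change the expectation. The terms within $J_i$ contribute $\sum_k(n_i-k+1)\mathbf E[p_{ik}]=D_i$, and the remaining terms form the $\Delta_{ij}$. ∎

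The next bound is Sidney's decomposition [13], specialized to chains.

**Lemma 2.** *We have $\mathbf E[\Pi^*]\ge D+L$. Furthermore, $\mathbf E\int f_i^2\le2D_i$ for each $i$.*

*Proof.* For one class, let $r_1\le\dots\le r_n$ be the slopes on the unit intervals of the greatest convex minorant of $A$. A function and its greatest convex minorant have the same affine minorants. Hence $V(a)=\sum_k\min\{r_k,a\}$ and $f(a)=|\{k:r_k>a\}|$. Since $r_1+\dots+r_k\le A(k)$ for all $k$, summation by parts gives
$$\sum_kw_kr_k\le\sum_kw_kp_k\qquad\text{whenever }w_1\ge\dots\ge w_n\ge0. \tag{4}$$

In any schedule, the coefficient of $p_{ik}$ in $\Delta_{ij}$ is the number of jobs of $J_j$ that follow job $k$ of $J_i$. This number is non-increasing in $k$. Applying (4) to both classes yields
$$\Delta_{ij}\ge\sum_{k,l}\min\{r_{ik},r_{jl}\}=\int f_if_j ,$$
and Lemma 1 gives the first claim. The second follows by taking expectations in
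$$\int f^2=\sum_k\big(2(n-k)+1\big)r_k\le2\sum_k(n-k+1)p_k.\qquad∎$$

## 3 Upper Bounds on Performance Guarantees

We begin with the harmonic policy, which has the better bound when there are few classes. We then use the martingale property to analyze the break-even policies.

### 3.1 The Harmonic Policy

**Theorem 1.** *On every instance with $m$ classes, $\mathbf E[\Pi^h]\le\left(2-\frac2{m+1}\right)\mathbf E[\Pi^*]$.*

*Proof.* Condition on all processing times. For each class, define random levels $0=T_0<T_1<\dots<T_n$, where $T_k-T_{k-1}$ is exponential with rate $(n-k+1)/p_k$. All increments of all classes are independent. By memorylessness, sorting all jobs by their levels produces the same random order as $\Pi^h$.

Let $N(a)=|\{k:T_k>a\}|$, and let $h(a)$ be its expectation, which is non-increasing in $a$. The density $\varphi_k$ of $T_k$ satisfies
$$p_k\varphi_k(a)=(n-k+1)\,\mathbf{Pr}[T_{k-1}\le a<T_k].$$
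Summing over all $k$ gives $\sum_kp_k\varphi_k=h$. Summing over $k>l$ gives $\sum_{k>l}p_k\varphi_k\le n-l$. Hence $\int_0^xh\le A(l)+x(n-l)$ for every $l$, that is, $\int_0^xh\le V(x)=\int_0^xf$.

The conditional expectation of $\Delta_{ij}$ equals
$$\int\sum_kp_{ik}\varphi_{ik}\,h_j+\int\sum_lp_{jl}\varphi_{jl}\,h_i=2\int h_ih_j .$$
We bound it in two ways. First, two applications of Fact 2 give $\int h_ih_j\le\int f_ih_j\le\int f_if_j$. Second, $2\int h_ih_j\le\int h_i^2+\int h_j^2$. By Jensen's inequality, $\int h^2$ is at most the conditional expectation of $\int N^2$, which is $\sum_k(n-k+1)p_k$.

Removing the conditioning, we see that $S=\sum_{i<j}\mathbf E[\Delta_{ij}]$ satisfies both $S\le2L$ and $S\le(m-1)D$. Therefore
$$\mathbf E[\Pi^h]=D+S\le D+\frac m{m+1}\,2L+\frac1{m+1}(m-1)D=\frac{2m}{m+1}(D+L).$$
Lemma 2 completes the proof. ∎

### 3.2 The Break-Even Policies

Under $\Pi^{rb}$, the cost of a pair of classes falls short of twice its lower bound by an explicit amount.

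**Lemma 3.** *Under $\Pi^{rb}$, we have $\mathbf E[\Delta_{ij}]\le\mathbf E\int f_if_j\,(2-y_i-y_j)$.*

*Proof.* Condition on the processing times. Job $k$ of $J_i$ precedes job $l$ of $J_j$ only if $I_i(k-1+U_i)\le I_j(l-1+U_j)$. Averaging over $U_i$ and $U_j$, the expected part of $\Delta_{ij}$ due to jobs of $J_i$ is at most
$$\int_0^{n_j}\!\!\int_0^{n_i}A_i'(x)\,\mathbf 1[I_i(x)\le I_j(x')]\,dx\,dx'=\int_0^{n_j}V_i(I_j(x'))\,dx'=\int f_i\,(n_j-\sigma_j).$$
Both equalities use (2), and the second also uses $V_i(b)=\int_0^bf_i$. Now apply (3) and add the symmetric term. ∎

It remains to show that $y_i$ and $y_j$ are rarely small at the same level. A small value of $y(a)$ requires posterior means far above $a$, and the martingale property limits how often these occur.

**Lemma 4.** *Let $0<s<1$. For each class there is a function $u_s$ with $0\le u_s\le1$ and $\int u_s=\mu s$ such that, for all $a>0$,*
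$$\mathbf{Pr}[y(a)<s]\le u_s(a)+s\,g(a),\qquad\text{where }g(a)=\min\{1,\mu/a\}.$$

*Proof.* Take $u_s(a)=\mathbf{Pr}[A(sn)>an]$. Its integral is $\mathbf E[A(sn)]/n=\mu s$.

Suppose that $y(a)<s$, and abbreviate $\tau=\tau(a)$ and $\sigma=\sigma(a)$. Then $\tau<n$, and
$$A(\sigma)-A(\tau)=a(n-\tau),\qquad\sigma-\tau<s(n-\tau). \tag{5}$$
If $\tau=0$, then (5) implies $A(sn)>an$, an event of probability $u_s(a)$.

If $\tau>0$, comparing the minimizer $\tau$ with $\tau-1$ shows that $p_\tau\le a$. By (5), there is also an $l>\tau$ with $p_l>a/s$. Let $\zeta$ be the first $k$ with $p_k\le a$, or $\infty$ if there is none. Then $\zeta\le n$, and the martingale exceeds $a/s$ after time $\zeta$. By Fact 1, this event has probability at most
$$\frac sa\,\mathbf E[p_\zeta;\ \zeta\le n]\le\frac sa\min\{a,\mu\}=s\,g(a).\qquad∎$$

**Lemma 5.** *For $0<c<1/2$ and $i\ne j$,*
$$\mathbf E\int(2c-y_i-y_j)^+\le(c^2+6c^3)\sqrt{\mu_i\mu_j}.$$

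*Proof.* By symmetry and rescaling time, we may assume that $\mu_i=1/z$ and $\mu_j=z$ with $z\ge1$. Write $t=2c-s$. We have
$$(2c-y_i-y_j)^+=\int_0^{2c}\mathbf 1[y_i<s]\,\mathbf 1[y_j<t]\,ds .$$
By independence of the classes and Lemma 4, the left side of the claim is at most
$$G=\int_0^{2c}\!\!\int(u_{i,s}+sg_i)(u_{j,t}+tg_j)\,da\,ds .$$
The four products satisfy
$$\int u_{i,s}u_{j,t}\le\min\Big\{\frac sz,\,zt\Big\},\qquad\int u_{i,s}g_j\le\frac sz,$$
$$\int g_ig_j=\frac{2+2\ln z}z,\qquad\int g_iu_{j,t}\le\min\Big\{zt,\ \frac54\sqrt t\Big\}.$$
Only the last needs an argument. Fact 2 gives $\int g_iu_{j,t}\le\int_0^{zt}g_i$. Now $\int_0^xg_i$ equals $x$ for $x\le\mu_i$, and $\mu_i(1+\ln(x/\mu_i))$ otherwise. It is at most $x$. It is also at most $\frac54\sqrt{\mu_ix}$, because $1+\ln v\le\frac2{\sqrt e}\sqrt v$ for $v>0$.

We integrate over $s$, using $\int_0^{2c}st\,ds=\frac43c^3$ and $\frac54\int_0^{2c}s\sqrt t\,ds=\frac13(2c)^{5/2}\le2c^{5/2}$. With $\psi(z)=(3+2\ln z)/z$, this gives
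$$G\le\frac{2z}{z^2+1}\,c^2+\frac43\psi(z)\,c^3+\min\Big\{\frac43zc^3,\ 2c^{5/2}\Big\}.$$
Note that $\psi(2.5)<1.95$, and that $\psi'(z)=-(1+\ln z^2)/z^2\in[-1,0)$ for $z\ge1$.

If $z\le2.5$, then $z+\psi(z)\le2.5+\psi(2.5)<4.5$, so $G\le c^2+6c^3$.

If $z>2.5$, then $G\le0.7c^2+2.6c^3+2c^{5/2}$. The inequality of arithmetic and geometric means gives $2c^{5/2}\le0.3c^2+3.4c^3$, and the claim follows again. ∎

For the rest of this section, put
$$c=\frac1{\sqrt m+4},\qquad e_{ij}=n_in_j\,(2c-y_i-y_j)^+ .$$
We have $n_in_j\sqrt{\mu_i\mu_j}\le(n_i^2\mu_i+n_j^2\mu_j)/2\le D_i+D_j$. Lemma 5 therefore yields
$$\sum_{i<j}\mathbf E\int e_{ij}\le(m-1)(c^2+6c^3)\,D\le(1-2c)\,D. \tag{6}$$
The last step is equivalent to $(m-1)(\sqrt m+10)\le(\sqrt m+2)(\sqrt m+4)^2$, which holds because the right side equals $m(\sqrt m+10)+32\sqrt m+32$.

**Theorem 2.** *On every instance with $m$ classes, $\mathbf E[\Pi^{rb}]\le\left(2-\frac2{\sqrt m+4}\right)\mathbf E[\Pi^*]$.*

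*Proof.* The integrand in Lemma 3 is at most $(2-2c)f_if_j+e_{ij}$. By Lemma 1 and (6),
$$\mathbf E[\Pi^{rb}]\le D+(2-2c)L+(1-2c)D=(2-2c)(D+L).$$
Now apply Lemma 2. ∎

Without randomization we incur a rounding error. It vanishes for large classes, and it never affects the order of the gap below 2.

**Theorem 3.** *On every instance with $m$ classes of at least $n_0\ge1$ jobs each,*
$$\frac{\mathbf E[\Pi^b]}{\mathbf E[\Pi^*]}\le\min\left\{2-\frac2{\sqrt m+4}+\frac{2(m-1)}{n_0+1},\ \ 2-\frac1{3\sqrt m+12}\right\}.$$

*Proof.* Let $N(a)$ now denote the number of jobs of a class whose index exceeds $a$. By (2), $N=n-\lfloor\sigma\rfloor$. Since $\tau$ is an integer and $\tau\le\sigma$, and by (3),
$$N\le f\qquad\text{and}\qquad N\le f(1-y)+1. \tag{7}$$

Put $I(0)=0$, and call job $k$ *current* at level $a$ if $I(k-1)\le a<I(k)$. A class has a current job exactly when $f(a)>0$. Since $V(I(k))=A(k)$, the integral of $f$ over the levels at which job $k$ is current equals $p_k$.

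Every job of $J_j$ that follows the current job of $J_i$ has index above $a$, so there are at most $N_j(a)$ such jobs. If both classes have a current job, one of these two jobs is processed first, and the count for the other one is smaller than this bound by at least one. Hence
$$\Delta_{ij}\le\int\big(f_iN_j+f_jN_i-\min\{f_i,f_j\}\big). \tag{8}$$

For the first bound, (7) shows that the integrand of (8) exceeds that of Lemma 3 by at most $f_i+f_j$. We have $\mathbf E\int f_i=n_i\mu_i\le2D_i/(n_0+1)$. The estimate in the proof of Theorem 2 thus increases by at most $2(m-1)D/(n_0+1)$, and $D\le\mathbf E[\Pi^*]$.

For the second bound, let $\delta=2c/3$. Call a class *large* at level $a$ if $f(a)\ge1/\delta$, and *small* otherwise. We estimate the integrand of (8) in three cases.

- If one class is large and the other small, it is at most $2f_if_j$.
- If both are small, then $\min\{f_i,f_j\}\ge\delta f_if_j$, so it is at most $(2-\delta)f_if_j$.
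- If both are large, then $N\le f(1-y+\delta)$ for each. As $3\delta=2c$, it is at most $(2-\delta)f_if_j+e_{ij}$.

Let $F_1$ and $F_2$ be the sums of $f_i(a)$ over the large and the small classes. Since $F_1^2+F_2^2\ge(F_1+F_2)^2/2$, the sum of $f_if_j$ over pairs of the same kind is
$$\frac12\Big(F_1^2+F_2^2-\sum_if_i^2\Big)\ge\frac12\sum_{i<j}f_if_j-\frac14\sum_if_i^2 .$$
We integrate and take expectations. Lemma 1, the second part of Lemma 2, and (6) give
$$\mathbf E[\Pi^b]\le D+\Big(2-\frac\delta2\Big)L+\frac\delta2D+(1-2c)D\le\Big(2-\frac c3\Big)(D+L).$$
The first part of Lemma 2 completes the proof. ∎

## 4 Tightness of the Performance Guarantees

We construct a class whose posterior mean, with high probability, is constant for $d$ jobs and then collapses. The optimal policy reads $d$ from the prior, while a first-moment policy has no warning. The construction uses Shamir's secret sharing scheme [12].

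Fix integers $1\le d\le n$, a number $0<\epsilon\le1/2$, a prime $q>n$, and an injection $\kappa:\mathbb F_q^2\times\{0,1\}\to(0,1)$. The class $K(n,d)$ has $n$ jobs. Its parameter $\Theta$ is a uniformly random polynomial over $\mathbb F_q$ of degree less than $d$. Each job independently draws a uniform label $Y\in\mathbb F_q\setminus\{0\}$, a bit $B$ with $\mathbf{Pr}[B=1]=1/q$, and a fair sign $S$. Its processing time is
$$X=\epsilon\big(1+S\,\kappa(Y,\Theta(Y),B)\big)+q^2B\,\mathbf 1[\Theta(0)=0].$$
Observing $X$ is equivalent to observing $Y$, $\Theta(Y)$, $B$, $S$, and $B\,\mathbf 1[\Theta(0)=0]$. Because the sign is fair,
$$p_k=\epsilon+q\,\mathbf{Pr}[\Theta(0)=0\mid X_1,\dots,X_{k-1}].$$

Call the class *regular* if its labels are distinct, all its bits are zero, and $\Theta(0)\ne0$. The probability of this event tends to 1 as $q\to\infty$. The values of $\Theta$ at any $d$ distinct points are independent and uniform, and they determine $\Theta$. A regular class therefore has
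$$p_k=1+\epsilon\quad\text{for }k\le d,\qquad p_k=\epsilon\quad\text{for }k>d. \tag{9}$$

**Lemma 6.** *If $J_i=K(n_i,d_i)$ for all $i$, then*
$$\limsup_{q\to\infty}\mathbf E[\Pi^*]\le D+\sum_{i<j}n_j(d_i+\epsilon n_i).$$

*Proof.* Process the classes in the order $J_1,\dots,J_m$. As soon as the posterior mean of the next job deviates from (9), set the rest of that class aside. Run all jobs that were set aside at the end.

Let $i<j$. The jobs of $J_i$ that are not set aside have $p$-values summing to at most $d_i+\epsilon n_i$. A job of $J_j$ precedes a job of $J_i$ only if $J_i$ is irregular. A job of $J_i$ that was set aside precedes a job of $J_j$ only if $J_j$ is irregular. Thus
$$\Delta_{ij}\le n_j(d_i+\epsilon n_i)+n_iA_j(n_j)\,\mathbf 1[J_i\text{ irregular}]+n_jA_i(n_i)\,\mathbf 1[J_j\text{ irregular}].$$
The classes are independent and $\mathbf E[A_i(n_i)]=(1+\epsilon)n_i$, so the expectations of the last two terms tend to zero. Lemma 1 gives the claim. ∎

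Now give every class $n$ jobs, and let $\mathbf d=(d_1,\dots,d_m)$. For a first-moment policy $\Pi$, let $\Delta_{ij}(\mathbf d)$ be the value of $\Delta_{ij}$ when $\Pi$ is shown the means (9). Its distribution does not depend on $q$. We write $\operatorname{avg}$ for the average over all pairs $i<j$.

**Lemma 7.** *Suppose that a first-moment policy has guarantee $\rho$ on all instances with $m$ classes of $n$ jobs each. Let $\eta=(1+\epsilon)(1+1/n)$. Then, for every $\mathbf d$,*
$$\eta+(m-1)\operatorname{avg}\frac{\mathbf E[\Delta_{ij}(\mathbf d)]}{n^2}\le\rho\left(\eta+(m-1)\Big(\epsilon+\operatorname{avg}\frac{\min\{d_i,d_j\}}n\Big)\right).$$

*Proof.* Lemma 1 gives $\mathbf E[\Pi]\ge D+\mathbf{Pr}[\text{all classes are regular}]\sum_{i<j}\mathbf E[\Delta_{ij}(\mathbf d)]$. Bound $\mathbf E[\Pi^*]$ by Lemma 6, with the classes sorted by $d_i$. Then let $q\to\infty$ and divide by $mn^2/2$. ∎

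### 4.1 Lower Bound for Deterministic Policies

**Theorem 4.** *Let $n_0\ge1$. If a deterministic first-moment policy has guarantee $\rho$ on all instances with $m$ classes of at least $n_0$ jobs each, for arbitrary priors and distributions, then*
$$\rho\ge2-\frac2{\sqrt m+1}.$$

*Proof.* Let $\gamma=1/(\sqrt m+1)$, $n\ge n_0$, and $t=\lfloor\gamma n\rfloor$. Run the policy for $mt$ jobs, showing it the mean $1+\epsilon$ every time. Let $x_i$ be the number of jobs that it takes from $J_i$, and put $d_i=\min\{x_i+1,n\}$. When shown the means (9), the policy makes the same first $mt$ decisions.

A pair of jobs is charged $1+\epsilon$ if at least one of them is among these first $mt$ jobs. Hence $\Delta_{ij}(\mathbf d)\ge n^2-(n-x_i)(n-x_j)$. The numbers $n-x_i$ have average $n-t$, so their pairwise products have average at most $(n-t)^2$. Also, $\min\{d_i,d_j\}\le(x_i+x_j)/2+1$. Therefore
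$$\operatorname{avg}\Delta_{ij}(\mathbf d)\ge2nt-t^2,\qquad\operatorname{avg}\min\{d_i,d_j\}\le t+1 .$$
Insert these bounds into Lemma 7, and let $\epsilon\to0$ and $n\to\infty$. Since $(m-1)\gamma=\sqrt m-1$, we obtain
$$\rho\ge\frac{1+(m-1)(2\gamma-\gamma^2)}{1+(m-1)\gamma}=2-\frac2{\sqrt m+1}.\qquad∎$$

### 4.2 Lower Bound for Randomized Policies

**Theorem 5.** *Let $n_0\ge1$. If a randomized first-moment policy has guarantee $\rho$ on all instances with $m$ classes of at least $n_0$ jobs each, for arbitrary priors and distributions, then*
$$\rho\ge\left(\frac{\sqrt{2m}+1}{\sqrt m+\sqrt2}\right)^2\ge2-\frac{2\sqrt2}{\sqrt m+\sqrt2}.$$

*Proof.* Let $\beta=\sqrt{m/2}$ and $n\ge n_0$. Draw independent $\xi_i\in(0,1)$ with $\mathbf{Pr}[\xi_i>x]=(1-x)^\beta$, and put $d_i=\lceil n\xi_i\rceil$. Then
$$\mathbf E[\min\{d_i,d_j\}]\le\frac n{2\beta+1}+1 .$$

Fix the random bits of the policy and show it the means (9). When $k_i$ jobs of $J_i$ have been processed, let $R_i=n-k_i$ if $d_i>k_i$, and $R_i=0$ otherwise. As long as $R_i>0$, the history reveals nothing about $d_i$ beyond $d_i>k_i$.

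Suppose that the policy next processes a job of $J_i$, with $R_i=r>0$. The new value of $R_i$ has conditional expectation
$$(r-1)\Big(1-\frac1r\Big)^\beta=r\Big(1-\frac1r\Big)^{\beta+1}\ge r-(\beta+1),$$
by Bernoulli's inequality. So $R_iR_j$ decreases by at most $(\beta+1)R_j$ in expectation. The same job contributes $(1+\epsilon)(n-k_j)\ge R_j$ to $\Delta_{ij}(\mathbf d)$. The symmetric statement holds for $J_j$, and all other steps leave $R_iR_j$ unchanged. As the product starts at $n^2$ and ends at 0,
$$\mathbf E[\Delta_{ij}(\mathbf d)]\ge\frac{n^2}{\beta+1}.$$

Average the inequality of Lemma 7 over $\mathbf d$, and let $\epsilon\to0$ and $n\to\infty$. Using $m=2\beta^2$, we find
$$\rho\ge\frac{1+(m-1)/(\beta+1)}{1+(m-1)/(2\beta+1)}=\frac{(2\beta+1)^2}{2(\beta+1)^2}\ge2-\frac2{\beta+1}.$$
These are the two stated expressions. ∎

## 5 Concluding Remarks

With independent classes, seeing only posterior means costs less than a factor 2, however many classes there are. The unbounded loss of ℓ-SEPT has a different cause, namely that it is exactly optimal when there is nothing to learn.

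To see this, consider any first-moment policy that is optimal whenever all processing times are known constants. Take $m-1$ classes $K(n,1)$ and a last class of $M=\lceil n\sqrt{m-1}\rceil$ jobs of length 1. Until it tries one of the first $m-1$ classes, the policy cannot distinguish them from classes of constant length $1+\epsilon$. It therefore runs the last class first and pays at least $D+(m-1)nM$. For fixed $m$ and large $q$, the proof of Lemma 6 gives $\mathbf E[\Pi^*]\le D+O(n+\epsilon n^2)$. As $\epsilon\to0$ and $n\to\infty$, we have $D/M^2\to1$, so the guarantee is at least $1+\sqrt{m-1}$. For general priors, the lower bound announced for ℓ-SEPT in [6] thus holds for every such policy.

Several questions remain open. We do not know whether $2-2/(\sqrt m+1)$ is the exact deterministic optimum for large classes. For randomized policies, the coefficient of $1/\sqrt m$ lies between $2$ and $2\sqrt2$, and the best guarantee for two classes lies between $9/8$ and $4/3$. Finally, first-moment policies may be able to do better when processing times are known to be exponential with gamma priors.
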